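# USING OPERATOR MONOTONE FUNCTIONS TO CONSTRUCT COMPLEMENTARITY FUNCTIONS ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Hu and Chen built NCP functions from an invertible function $h$ and asked which of them are usable in algorithms. We study this question on symmetric cones, for continuously differentiable $h$. Our test is that the Newton matrices of strongly monotone problems be nonsingular. If the cone has an irreducible factor of rank at least three, their sum formula passes only when it is the Fischer-Burmeister function.

The construction can be repaired by applying $h$ to $|x+y|$ and $|x-y|$ and taking a mean. Every positive operator monotone function $m$ then yields, through $(h')^2=m(h)$, a complementarity function that passes the test on every symmetric cone. Its Lipschitz and growth constants do not depend on the cone. If $m(0)=0$, its merit function is continuously differentiable, and for monotone problems all stationary points are solutions.

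Conversely, the mean formula passes on all semidefinite cones only if $(h^{-1})^2$ is operator convex. For $h(t)=t^p$, both conditions say $1\le p\le2$. For the associated smoothing functions, operator convexity is necessary and sufficient.

2020 *Mathematics Subject Classification.* 90C33, 47A63, 17C20.

*Key words and phrases.* Complementarity function, symmetric cone, Fischer-Burmeister, operator monotone function.

## 1. Introduction

The symmetric cone complementarity problem asks for $x\in V$ such that

$$x\in K,\quad F(x)\in K,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$

Here $V$ is a Euclidean Jordan algebra with the trace inner product, $K$ is its cone of squares [7], and $F:V\to V$ is continuously differentiable. The case $K=\mathbb R^n_+$ is the nonlinear complementarity problem (NCP). The algebra $\mathbb S^n$ of real symmetric matrices gives the semidefinite problem.

A map $\phi:V\times V\to V$ is a *complementarity function*, or C-function, if

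$$\phi(x,y)=0\iff x\in K,\ y\in K,\ \langle x,y\rangle=0.$$

It turns (1.1) into an equation, or into a minimization problem, through

$$\Phi_F(x)=\phi(x,F(x)),\qquad \Psi_F(x)=\tfrac12\|\Phi_F(x)\|^2.$$

The classical examples [8] are the natural residual and the Fischer-Burmeister function,

$$\phi_{\rm NR}(x,y)=\tfrac12(x+y-|x-y|),\qquad \phi_{\rm FB}(x,y)=x+y-\sqrt{x^2+y^2}.$$

Algorithms based on $\phi_{\rm FB}$ rest on three properties.

- **(P1)** The function is globally Lipschitz, and its norm is comparable to $\|\phi_{\rm NR}\|$.
- **(P2)** The generalized Jacobians of $\Phi_F$ are nonsingular when $F$ is strongly monotone.
- **(P3)** $\Psi_F$ is continuously differentiable, and its stationary points solve (1.1) when $F$ is monotone.

For results of this kind, and for semismoothness, see [4, 6, 13, 19, 21]. The quadratic family of Kanzow and Kleinmichel [12] was carried to symmetric cones in [16]. These arguments use identities for squares. Much less is known about nonquadratic functions, such as $x+y-(|x|^p+|y|^p)^{1/p}$ or the family of Hu, Huang and Chen [11]. For the former, Pan, Kum, Lim and Chen [17] proved smoothness of the merit function on second-order cones when $1<p<4$.

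Lee, Hu and Chen [14] replaced the power by an invertible function. Call $h$ a *generator* if it is a $C^1$ bijection of $[0,\infty)$ with $h'>0$ on $(0,\infty)$, and write $f=h^{-1}$. Up to a sign and a shift of $f$, their sum formula is

$$\phi_h(x,y)=x+y-x\oplus y,\qquad x\oplus y=f\big(h(|x|)+h(|y|)\big). \tag{1.2}$$

They proved that it is an NCP function when $h'$ is strictly monotone. They left open whether generated functions are semismooth, and which of them can serve in algorithms.

We examine these questions on symmetric cones, using the following minimal requirement. Let $\Omega$ be the set of pairs $(x,y)$ for which $x$, $y$, $x+y$ and $x-y$ are invertible. A map $\phi$ that is $C^1$ on $\Omega$ is *Newton regular on $V$* if

$$\phi_x+\phi_yM\ \text{ is nonsingular}$$

at every point of $\Omega$, for every self-adjoint positive definite $M$. In other words, the Newton step exists at generic points for every strictly convex quadratic program over $K$.

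Alongside (1.2) we consider the *mean formula*

$$\phi_{h,\tau}(x,y)=x+y-f\big(\tau h(|x+y|)+(1-\tau)h(|x-y|)\big),\qquad 0<\tau<1. \tag{1.3}$$

By the parallelogram law, it equals $\phi_{\rm FB}$ when $h(t)=t^2$ and $\tau=\frac12$. We prove the following.

- **(A)** If $V$ has a simple factor of rank at least three, then $\phi_h$ is Newton regular only for $h(t)=ct^2$ (Proposition 2.2).
- **(B)** If $(f')^{-2}$ is operator monotone, then $\phi_{h,\tau}$ has (P1) and (P2) on every symmetric cone. It has (P3) if also $h'(0)=0$, and it is semismooth if also $h$ is definable in an o-minimal structure (Propositions 3.2 and 3.3).
- **(C)** If $\phi_{h,\tau}$ is Newton regular on every $\mathbb S^n$, then $f^2$ is operator convex. For powers, this matches (B) exactly (Proposition 3.5 and Corollary 3.6).
- **(D)** The smoothing functions $x+y-(x-y)\oplus b$ are Newton regular for all $V$ and all $b\in V$ if and only if $f^2$ is operator convex (Proposition 3.8).

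Thus (P1)–(P3) hold for an infinite-dimensional family of explicit C-functions.

The main tool is that the mean in (1.3) is nonexpansive. This is an inequality of Araki-Yamagami type [2], and it follows from a concavity statement in the spirit of Lieb's theorem [15]. Hiai and Petz [10] studied such statements for homogeneous functions of matrices. Our use of operator means to prove concavity follows Ando [1].

## 2. Three specific constructions

Put $H(t)=h(|t|)$. For weights $\alpha,\beta,\gamma\ge0$ with sum one, define

$$\phi(x,y)=x+y-w,\qquad w=f\big(\alpha H(x)+\alpha H(y)+\beta H(x+y)+\gamma H(x-y)\big). \tag{2.1}$$

Three cases deserve mention:

1. The weights $(1,0,0)$ give the sum formula (1.2).
2. The weights $(\alpha,0,1-\alpha)$ with $h(t)=t^p$ give the family of [11].
3. The weights $(0,\tau,1-\tau)$ give the mean formula (1.3).

No other recipe of this shape works for all generators. Indeed, suppose that a finite expression $x+y-f(\sum_jc_jH(a_jx+b_jy))$, with $c_j>0$, vanishes on both nonnegative half-axes for every $h$. Then $\sum c_j|a_j|^p=\sum c_j|b_j|^p=1$ for all $p\ge1$. Hence $|a_j|,|b_j|\in\{0,1\}$, and the expression is (2.1).

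We need the derivative of a spectral function [20]. If $g$ is $C^1$ near the eigenvalues $\lambda_i$ of $a$, then $a\mapsto g(a)$ is $C^1$ near $a$. Its derivative multiplies the Peirce space $V_{ij}$ by the divided difference $g[\lambda_i,\lambda_j]$. For matrices, it multiplies the $(i,j)$ entry in an eigenbasis by this number.

Let $D_a$ denote this derivative for $g=H$. It exists for invertible $a$, and for all $a$ if $h'(0)=0$. It is self-adjoint, preserves every subalgebra containing $a$, and is positive definite when $a\succ0$. Since $|H[s,t]|\le h[|s|,|t|]$,

$$D_a^2\preceq D_{|a|}^2. \tag{2.2}$$

On $\Omega$ we have $w\succ0$, and the function (2.1) is $C^1$ with

$$\begin{aligned}\phi_x&=D_w^{-1}(D_w-\alpha D_x-\beta D_{x+y}-\gamma D_{x-y}),\\ \phi_y&=D_w^{-1}(D_w-\alpha D_y-\beta D_{x+y}+\gamma D_{x-y}).\end{aligned} \tag{2.3}$$

Finally, let $k(t)=H(t)/t$ for $t\ne0$.

**Lemma 2.1.**

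(a) *If a map $\phi$ is Newton regular on $V$, then $\langle\phi_x^*z,\phi_y^*z\rangle\ge0$ on $\Omega$ for all $z\in V$.*

(b) *Suppose that (2.1) is Newton regular on $V$, and that $V$ has a simple factor of rank greater than $n\ge2$. Let $X,Y\in\mathbb S^n$ with $X,Y,X\pm Y$ invertible, and let $W$ be the corresponding value of $w$. Put*

$$\begin{aligned}P&=k(W)-\alpha k(X)-\beta k(X+Y)-\gamma k(X-Y),\\ Q&=k(W)-\alpha k(Y)-\beta k(X+Y)+\gamma k(X-Y).\end{aligned}$$

*Then $PQ+QP\succeq0$.*

*Proof.* (a) Suppose that $\xi=\phi_x^*z$ and $\eta=\phi_y^*z$ satisfy $\langle\xi,\eta\rangle<0$. The operator

$$M=I-\frac{\eta\otimes\eta}{\|\eta\|^2}-\frac{\xi\otimes\xi}{\langle\xi,\eta\rangle}$$

is positive definite and maps $\eta$ to $-\xi$. Thus $(\phi_x+\phi_yM)^*z=0$, a contradiction.

(b) A simple factor of rank $\ell\ge3$ is an algebra of Hermitian matrices, so it contains $\mathbb S^\ell$. In this factor take

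$$x=\operatorname{diag}(X,2\varepsilon I),\qquad y=\operatorname{diag}(Y,\varepsilon I).$$

In the other factors take $x=2e$ and $y=e$, where $e$ is the unit.

Let $u\in\mathbb S^\ell$ have a vector $\xi\in\mathbb R^n$ at the top of column $n+1$, its transpose in row $n+1$, and zeros elsewhere. For $a=\operatorname{diag}(A,\delta I)$ with $A$ invertible, the operator $D_a$ acts on $\xi$ as the matrix $H[A,\delta]$. This matrix tends to $k(A)$ as $\delta\to0$. Apply (a) to $z=D_wu$, use (2.3), and let $\varepsilon\downarrow0$. We obtain $\langle P\xi,Q\xi\rangle\ge0$. □

**Proposition 2.2.** *Suppose that $V$ has a simple factor of rank at least three and that (2.1) is Newton regular on $V$. Then $\alpha=0$, or $h(t)=ct^2$ for some $c>0$.*

*Proof.* Assume $\alpha>0$. Fix distinct $a,b>0$, and in $\mathbb S^2$ put

$$X=a\,e_1e_1^T,\qquad Y=b\,vv^T,\qquad v=(\sin\theta,\cos\theta)^T.$$

For small $|\theta|$, the matrices $X\pm Y$ and $W$ are invertible. Apply Lemma 2.1(b) to $X\pm\delta I$ and $Y-\delta I$, and let $\delta\downarrow0$. For either sign we get $PQ+QP\succeq0$, where now

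$$k(X)=k(a)e_1e_1^T\pm h'(0)e_2e_2^T,\qquad k(Y)=k(b)vv^T-h'(0)(I-vv^T).$$

The matrices $P,Q$ are symmetric and $C^1$ in $\theta$. By their definition,

$$PX+QY=k(W)\,\phi(X,Y). \tag{2.4}$$

At $\theta=0$ we have $W=\operatorname{diag}(a,b)$ and $\phi=0$. Moreover $P=\operatorname{diag}(0,p_0)$ and $Q=\operatorname{diag}(q_0,0)$, where

$$p_0=(\alpha+2\gamma)k(b)\mp\alpha h'(0),\qquad q_0=(\alpha+2\gamma)k(a)+\alpha h'(0)>0.$$

So the positive semidefinite matrix $PQ+QP$ vanishes at $\theta=0$, and its derivative must vanish there too. With a dot for the derivative at $\theta=0$, the $(1,2)$ entry gives

$$q_0\dot P_{12}+p_0\dot Q_{12}=0.$$

Put $\omega=\dot\phi_{12}$. Differentiating the off-diagonal entries of (2.4) gives

$$a\dot P_{12}=k(b)\omega,\qquad b\dot Q_{12}+bq_0=k(a)\omega.$$

Therefore

$$\omega\big(q_0h(b)+p_0h(a)\big)=ab\,p_0q_0. \tag{2.5}$$

Case (1): $h'(0)>0$. Then (2.5) holds for two different values of $p_0$, with the same $\omega$ and $q_0$. This forces both $\omega h(a)=abq_0$ and $\omega q_0h(b)=0$, which is impossible.

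Case (2): $h'(0)=0$. Then (2.5) becomes

$$\omega=(\alpha+2\gamma)\frac{ab}{a+b}. \tag{2.6}$$

On the other hand, differentiating the definition of $h(W)$ gives

$$h[a,b]\,\dot W_{12}=\alpha h(b)+\beta b\,h[a,b]-\gamma b\,\frac{h(a)-h(b)}{a+b}.$$

Hence

$$\omega=b-\dot W_{12}=\alpha\Big(b-\frac{h(b)}{h[a,b]}\Big)+2\gamma\frac{ab}{a+b}.$$

Comparison with (2.6) yields $h(b)/h[a,b]=b^2/(a+b)$. That is, $h(a)/a^2=h(b)/b^2$. □

**Example 2.3.** Consider the functions

$$x+y-\ln\big(e^{|x|}+e^{|y|}-I\big),\qquad x+y-(|x|^p+|y|^p)^{1/p}\quad(p>1,\ p\ne2).$$

Their scalar versions have positive partial derivatives on $\Omega$, so they are Newton regular on $\mathbb R^n$. On $\mathbb S^3$, each has a singular Newton matrix for some strictly convex quadratic program.

If $h(t)=ct^2$, the parallelogram law replaces the weights $(\alpha,\beta,\gamma)$ by $(0,\beta+\frac\alpha2,\gamma+\frac\alpha2)$. So in rank three or more, every Newton regular member of (2.1) can be written with $\alpha=0$. We now turn to that case.

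## 3. C-functions generated by operator monotone functions

Throughout this section $0<\tau<1$ and $\bar\tau=1-\tau$. We write

$$s=x+y,\quad d=x-y,\quad \mathcal M(a,b)=f\big(\tau H(a)+\bar\tau H(b)\big),$$

so that $\phi_{h,\tau}=s-\mathcal M(s,d)$.

This is a C-function for every generator. Indeed, it vanishes exactly when $s\succeq0$ and $h(s)=\tau h(s)+\bar\tau h(|d|)$. This means $s=|d|$, that is, $\phi_{\rm NR}=0$.

We use the following facts from [3, Chapter V]. For a continuous $g:(0,\infty)\to(0,\infty)$, these conditions are equivalent:

- $g$ is operator monotone;
- $g$ is operator concave;
- $r/g(r)$ is operator monotone;
- $g$ extends holomorphically to $\Pi=\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}g\ge0$ on the upper half-plane;
- for some $c_0,c_1\ge0$ and some positive measure $\nu$,

$$g(r)=c_0+c_1r+\int_{(0,\infty)}\frac{r}{r+\lambda}\,d\nu(\lambda). \tag{3.1}$$

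We also use the geometric mean $A\#B$ of positive semidefinite operators. It is monotone and jointly concave, and it equals $A^{1/2}B^{1/2}$ when $A$ and $B$ commute [1].

Attach to a generator the two functions

$$m(r)=f'(r)^{-2}=h'(f(r))^2,\qquad \kappa(r)=r/f(r).$$

The function $f^2$ is operator convex if and only if $f(r)^2/r$ is operator monotone [3, Chapter V]. By the list above, this holds if and only if $\kappa^2$ is operator monotone.

**Proposition 3.1.** *Suppose that $m$ is operator monotone. In every $V$, for invertible $a,b$ and $w=\mathcal M(a,b)$,*

$$D_w^2\succeq\tau D_a^2+\bar\tau D_b^2. \tag{3.2}$$

*Consequently, for all $a,b,a',b'\in V$,*

$$\|\mathcal M(a,b)-\mathcal M(a',b')\|^2\le\tau\|a-a'\|^2+\bar\tau\|b-b'\|^2. \tag{3.3}$$

*Proof.* It suffices to prove (3.2) for simple $V$.

Case (1): $V=\mathbb S^n$. For $U\succeq0$ and $\sigma,\theta\in[0,1]$, define operators on the space of all real $n\times n$ matrices by

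$$U_\theta\xi=\theta U\xi+(1-\theta)\xi U,\qquad G_{\sigma\theta}(U)=m(U_\sigma)\,\#\,m(U_\theta).$$

Since $m$ is operator concave and $\#$ is monotone and concave, $G_{\sigma\theta}$ is concave in $U$.

For fixed $U$, all these operators are diagonal in the matrix units of an eigenbasis of $U$. Let $U=h(c)$ with $c\succ0$. The identity

$$f[r,r']=\int_0^1m\big(\theta r+(1-\theta)r'\big)^{-1/2}d\theta$$

shows that

$$D_c^{-2}=\iint G_{\sigma\theta}(U)^{-1}\,d\sigma\,d\theta.$$

Let $u_{\sigma\theta}$ be a continuous family of matrices with integral $u$. The Cauchy-Schwarz inequality, applied to each entry, gives

$$\|D_cu\|^2\le\iint\langle u_{\sigma\theta},G_{\sigma\theta}(U)u_{\sigma\theta}\rangle\,d\sigma\,d\theta. \tag{3.4}$$

Equality holds for $u_{\sigma\theta}=G_{\sigma\theta}(U)^{-1}D_c^2u$.

Now put $A=H(a)$, $B=H(b)$ and $C=\tau A+\bar\tau B=h(w)$. Given $u$, choose $u_{\sigma\theta}=G_{\sigma\theta}(C)^{-1}D_w^2u$. By (2.2), (3.4) and concavity,

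$$\begin{aligned}\tau\|D_au\|^2+\bar\tau\|D_bu\|^2&\le\iint\big\langle u_{\sigma\theta},\big(\tau G_{\sigma\theta}(A)+\bar\tau G_{\sigma\theta}(B)\big)u_{\sigma\theta}\big\rangle\\&\le\iint\langle u_{\sigma\theta},G_{\sigma\theta}(C)u_{\sigma\theta}\rangle=\|D_wu\|^2.\end{aligned} \tag{3.5}$$

Case (2): $V$ is simple and is not $\mathrm{Herm}_3(\mathbb O)$. Then $V$ is a unital subalgebra of some $\mathbb S^n$, and the two inner products are proportional on $V$ [7]. The three operators preserve $V$, so (3.2) follows by restriction.

Case (3): $V=\mathrm{Herm}_3(\mathbb O)$. After an automorphism, $a$ is diagonal. The automorphisms fixing the diagonal form $\mathrm{Spin}(8)$. This group is transitive on pairs of unit vectors in two of the three off-diagonal positions [9, Chapter 14]. So we may assume that two off-diagonal entries of $b$ are real. The third lies in a copy of $\mathbb C$ in $\mathbb O$. Hence $a,b,w\in V_0=\mathrm{Herm}_3(\mathbb C)$.

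Write $\mathbb O$ as the orthogonal sum of $\mathbb C,\mathbb Cj_1,\mathbb Cj_2,\mathbb Cj_3$. Each $\mathbb C+\mathbb Cj_i$ is a quaternion algebra. Accordingly, $V$ is the orthogonal sum of $V_0,V_1,V_2,V_3$, and each $V_0+V_i$ with $i\ge1$ is a subalgebra isomorphic to $\mathrm{Herm}_3(\mathbb H)$. The operators $D_a,D_b,D_w$ preserve $V_0$ and these subalgebras. Being self-adjoint, they preserve every $V_i$. Case (2) gives (3.2) on each summand, and hence on $V$.

To prove (3.3), consider a direction $(\dot a,\dot b)$ at an invertible pair. Then $D_w\dot w=\tau D_a\dot a+\bar\tau D_b\dot b$. With $u=D_w^{-1}\dot w$, inequality (3.2) yields

$$\|\dot w\|^2=\tau\langle D_au,\dot a\rangle+\bar\tau\langle D_bu,\dot b\rangle\le\|\dot w\|\big(\tau\|\dot a\|^2+\bar\tau\|\dot b\|^2\big)^{1/2}.$$

A segment starting at an invertible pair contains only finitely many noninvertible pairs. Integration gives (3.3) for such segments, and continuity gives the rest. □

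**Proposition 3.2.** *Suppose that $m$ is operator monotone, and let $\phi=\phi_{h,\tau}$. The following hold in every $V$.*

(a) *For increments $\Delta$ between any two points, $\|\Delta\phi\|\le2(\|\Delta x\|+\|\Delta y\|)$. Moreover,*

$$2(1-\sqrt\tau)\|\phi_{\rm NR}\|\le\|\phi\|\le2(1+\sqrt\tau)\|\phi_{\rm NR}\|.$$

(b) *Suppose that $\langle\xi,F'(x)\xi\rangle\ge\mu\|\xi\|^2$ for all $\xi$, with $\mu>0$. Then every $N$ in the Clarke Jacobian $\partial\Phi_F(x)$ is invertible, and*

$$\|N^{-1}\|\le\frac{1+\|F'(x)\|}{2\bar\tau\mu}.$$

*In particular, $\phi$ is Newton regular.*

(c) *If $h$ is definable in an o-minimal expansion of the real field, then $\phi$ is semismooth. The generalized Newton method then converges locally superlinearly to any solution at which $F'$ is positive definite.*

*Proof.* (a) The first bound follows from (3.3). Since $\mathcal M(|d|,d)=|d|$, we have

$$\phi=(s-|d|)-\big(\mathcal M(s,d)-\mathcal M(|d|,d)\big).$$

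The first term is $2\phi_{\rm NR}$. By (3.3), the second has norm at most $2\sqrt\tau\|\phi_{\rm NR}\|$.

(b) Inequality (3.3) reads

$$\|\Delta s-\Delta\phi\|^2\le\|\Delta s\|^2-4\bar\tau\langle\Delta x,\Delta y\rangle.$$

It follows that $2\bar\tau\langle\Delta x,\Delta y\rangle\le\langle\Delta s,\Delta\phi\rangle$. Thus, wherever $N=\Phi_F'(x)$ exists,

$$2\bar\tau\langle\xi,F'(x)\xi\rangle\le\langle\xi+F'(x)\xi,N\xi\rangle.$$

This inequality passes to limits and convex combinations, so it holds on $\partial\Phi_F(x)$. The bound follows from the Cauchy-Schwarz inequality.

(c) The graph of $a\mapsto H(a)$ is described by quantifying over Jordan frames and eigenvalues, so it is definable. The same holds for $f$, and hence for $\phi$. Locally Lipschitz definable maps are semismooth [5]. Therefore $\Phi_F$ is semismooth. Newton's method converges locally superlinearly at a zero of a semismooth map whose Clarke Jacobians there are all invertible [18]. □

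The next result requires the equality case of (3.5).

**Proposition 3.3.** *Suppose that $m$ is operator monotone and $h'(0)=0$. In every $V$, the function $\psi=\frac12\|\phi_{h,\tau}\|^2$ has the following properties.*

(a) *It is continuously differentiable.*

(b) *$\langle\nabla_x\psi,\nabla_y\psi\rangle\ge0$, with equality only if $\phi_{h,\tau}(x,y)=0$.*

*Hence, for monotone $F$, every stationary point of $\Psi_F$ solves (1.1).*

*Proof.* Write $\phi=\phi_{h,\tau}$, $A=H(s)$, $B=H(d)$, $C=\tau A+\bar\tau B$ and $w=f(C)$. Since $h'(0)=0$, the element $C$ is a $C^1$ function of $(x,y)$.

(a) Fix a point, and mark values there by a subscript $0$. The inner product of two locally Lipschitz maps that vanish at this point has strict derivative zero there. Since

$$\psi=\langle\phi_0,\phi\rangle-\tfrac12\|\phi_0\|^2+\tfrac12\|\phi-\phi_0\|^2,$$

we need only examine $\langle\phi_0,w\rangle$.

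Let $c$ be the support idempotent of $C_0$, and let $V'=\{z:c\circ z=z\}$. The elements $\tau A_0$ and $\bar\tau B_0$ lie between $0$ and $C_0$. Therefore $s_0,d_0,w_0,\phi_0\in V'$.

Choose a smooth $\chi$ equal to one near $0$ and equal to zero near the nonzero eigenvalues of $C_0$. Split $w=w_1+w_2$, where

$$w_1=((1-\chi)f)(C),\qquad w_2=(\chi f)(C).$$

The map $w_1$ is $C^1$. By Proposition 3.2(a), $w_2$ is therefore locally Lipschitz. Near the chosen point $w_2=\chi(C)\circ w_2$, so

$$\langle\phi_0,w_2\rangle=\langle\chi(C)\circ\phi_0,w_2\rangle.$$

Both factors on the right vanish at that point. Thus $\psi$ is strictly differentiable everywhere, and hence $C^1$.

Drop the subscripts, and let $u\in V'$ solve $D_wu=\phi$. Differentiation of $w_1$ gives

$$\nabla_x\psi=\phi-\tau D_su-\bar\tau D_du,\qquad \nabla_y\psi=\phi-\tau D_su+\bar\tau D_du.$$

(b) Expanding these expressions, we find

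$$\langle\nabla_x\psi,\nabla_y\psi\rangle=\tau\|\phi-D_su\|^2+\bar\tau\big(\|D_wu\|^2-\tau\|D_su\|^2-\bar\tau\|D_du\|^2\big). \tag{3.6}$$

All elements involved lie in $V'$, where $w$ is invertible, and (3.6) splits over the simple factors of $V'$. Cases (2) and (3) of Proposition 3.1 reduce each factor to matrices. So we may assume $V=\mathbb S^n$ and $w\succ0$.

Inequality (3.4) extends by continuity to singular arguments, so (3.5) still applies. Hence (3.6) is nonnegative. Suppose that it is zero. Then $D_su=\phi$, and equality holds throughout (3.5). Represent $m$ as in (3.1), where $c_0=m(0)=0$.

Case (1): $\nu=0$. Then $h$ is a multiple of $t^2$, so $D_su=D_wu$ means $\phi\circ u=0$. Taking the trace gives $\langle D_wu,u\rangle=0$. Thus $u=0$ and $\phi=0$.

Case (2): $\nu\ne0$. Put $z=D_w^2u$ and $E=A-B$. The difference of the two integrands in (3.5) is continuous and nonnegative, so it vanishes identically. Taking $\sigma=\theta$ gives, for $\eta=m(C_\theta)^{-1}z$,

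$$\big\langle\eta,\big(m(C_\theta)-\tau m(A_\theta)-\bar\tau m(B_\theta)\big)\eta\big\rangle=0.$$

For $\lambda>0$, put $\xi=(C_\theta+\lambda)^{-1}\eta$. The contribution of $r/(r+\lambda)$ to this expression is

$$\lambda\tau\big\|(A_\theta+\lambda)^{-1/2}(C_\theta-A_\theta)\xi\big\|^2+\lambda\bar\tau\big\|(B_\theta+\lambda)^{-1/2}(C_\theta-B_\theta)\xi\big\|^2.$$

It is continuous in $\lambda$, so it vanishes on the support of $\nu$. Fix $\lambda>0$ in that support, and set

$$g(r)=\frac1{(r+\lambda)m(r)},\qquad \xi_\theta=g(C_\theta)z.$$

We have shown that

$$\theta E\xi_\theta+(1-\theta)\xi_\theta E=0\qquad(0\le\theta\le1).$$

In an eigenbasis of $E$, with eigenvalues $\epsilon_i$, the $(i,j)$ entry of $\xi_\theta$ is annihilated by $\theta\epsilon_i+(1-\theta)\epsilon_j$. If $\epsilon_i\ne0$, this factor vanishes for at most one $\theta$. By continuity, $E\xi_\theta=0$ for every $\theta$.

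Write $C=\sum r_iQ_i$ with distinct eigenvalues $r_i>0$. Multiplying $E\xi_\theta=0$ on the right by $Q_j$ gives

$$\sum_i g\big(r_j+\theta(r_i-r_j)\big)\,EQ_izQ_j=0.$$

Applying (3.1) to $r/m(r)$ shows that $1/m$ is completely monotone. Hence $(-1)^lg^{(l)}>0$ for all $l\ge0$. Differentiation at $\theta=0$ therefore gives $\sum_i(r_i-r_j)^lEQ_izQ_j=0$ for every $l$. This is a Vandermonde system, so

$$EQ_izQ_j=0\quad\text{for all }i,j.$$

Let $\mathcal R$ be the sum of the ranges of the matrices $Q_izQ_j$. It is invariant under $w$, and $E$ vanishes on it. The symmetric matrices $\phi$ and $u$ are linear combinations of the $Q_izQ_j$, so they are supported on $\mathcal R$. Thus $\mathcal R$ is also invariant under $s=w+\phi$.

On $\mathcal R$ we have $A=C$, that is, $|s|=w$. There,

$$\phi=s-|s|,\qquad u=h'(|s|)^{-1}\phi,\qquad D_su=\operatorname{sgn}(s)\,\phi=-\phi.$$

Since $D_su=\phi$, we conclude that $\phi=0$.

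Finally, a stationary point satisfies $\nabla_x\psi+F'(x)^*\nabla_y\psi=0$. For monotone $F$, pairing with $\nabla_y\psi$ gives $\langle\nabla_x\psi,\nabla_y\psi\rangle\le0$. Now apply (b). □

**Example 3.4.** Every positive operator monotone $m$ occurs. By concavity,

$$f(r)=\int_0^rm(t)^{-1/2}\,dt$$

is finite and unbounded, and its inverse is a generator with $(h')^2=m(h)$. Also, $m$ is operator monotone whenever $f'$ extends to $\Pi$ with argument in $[-\pi/2,0]$ on the upper half-plane.

The following choices satisfy all hypotheses on $h$ in Propositions 3.2 and 3.3:

1. $h(t)=t^p$ with $1<p\le2$.
2. $h(t)=t+\frac12-\sqrt{t+\frac14}$, whose inverse is $f(r)=r+\sqrt r$.
3. $f(r)=\sum_{j=1}^Jc_jr^{1/p_j}$ with $c_j>0$ and $1<p_j\le2$.

In particular,

$$x+y-\Big(\frac{|x+y|^p+|x-y|^p}{2}\Big)^{1/p},\qquad 1<p\le2,$$

is a semismooth C-function with (P1)–(P3) on every symmetric cone.

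We next show that a condition of this type cannot be avoided. In particular, Newton regularity in all dimensions forces the generator to be analytic on $(0,\infty)$.

**Proposition 3.5.** *If $\phi_{h,\tau}$ is Newton regular on every $\mathbb S^n$ for some $\tau\in(0,1)$, then $f^2$ is operator convex.*

*Proof.* Let $A,B\succ0$, $C=\tau A+\bar\tau B$ and $T=\kappa(C)-\tau\kappa(A)$. Apply Lemma 2.1(b) with $X+Y=f(A)$ and $X-Y=f(B)$, using continuity if $X$ or $Y$ is singular. It gives

$$T^2\succeq\bar\tau^2\kappa(B)^2\succ0. \tag{3.7}$$

Thus $T$ is always invertible. It is positive definite when $A=B$, so it is always positive definite by connectedness. Taking square roots in (3.7) gives

$$\kappa(C)\succeq\tau\kappa(A)+\bar\tau\kappa(B).$$

For a continuous function, this inequality for one $\tau$ implies operator concavity. Hence $\kappa$ has the form (3.1).

Case (1): $\nu=0$. Then $f(r)=r/(c_0+c_1r)$. Since $f$ is unbounded, $c_1=0$. So $f^2$ is a multiple of $r^2$, which is operator convex.

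Case (2): $\nu\ne0$. Fix $C\succ0$ and a symmetric $E$, and take $A=C+\varepsilon\bar\tau E$ and $B=C-\varepsilon\tau E$. With $R_\lambda=(C+\lambda)^{-1}$, the resolvent expansion gives

$$T=\bar\tau\kappa(B)+\varepsilon^2\tau\bar\tau N+o(\varepsilon^2),\qquad N=\int\lambda R_\lambda ER_\lambda ER_\lambda\,d\nu(\lambda).$$

So (3.7) implies $\kappa(C)N+N\kappa(C)\succeq0$. Choose

$$C=\operatorname{diag}(r_1,\dots,r_n,1),\qquad E=\begin{pmatrix}0&\mathbf 1\\\mathbf 1^T&0\end{pmatrix}.$$

The leading $n\times n$ block shows that

$$\mathcal K(r,r')=\big(\kappa(r)+\kappa(r')\big)\int\frac{\lambda\,d\nu(\lambda)}{(r+\lambda)(1+\lambda)(r'+\lambda)}$$

is a positive semidefinite kernel on $(0,\infty)$. It is also holomorphic on $\Pi\times\Pi$.

Positivity now extends by a standard continuation argument. Call $z\in\Pi$ good if the matrix $(\partial_1^i\partial_2^j\mathcal K(z,\bar z))_{i,j\ge0}$ is positive semidefinite. Positive real numbers are good, because derivatives are limits of finite differences. If $z$ is good, Taylor expansion shows that $\mathcal K(\zeta,\overline{\zeta'})$ is a positive semidefinite kernel on every disc in $\Pi$ centered at $z$. All points of such a disc are then good. Chains of discs reach every point of $\Pi$.

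In particular $\mathcal K(z,\bar z)\ge0$. The integral is positive at $(z,\bar z)$, so $\operatorname{Re}\kappa(z)\ge0$. On the upper half-plane we also have $\operatorname{Im}\kappa\ge0$, and therefore $\operatorname{Im}\kappa^2\ge0$. Thus $\kappa^2$ is operator monotone. □

**Corollary 3.6.** *Let $h(t)=t^p$ with $p\ge1$, and let $\beta,\gamma<1$. The function (2.1) is Newton regular on every $V$ if and only if either $p=2$, or $\alpha=0$ and $1\le p<2$.*

*Proof.* Both $m$ and $\kappa^2$ are multiples of $r^{2-2/p}$, which is operator monotone exactly when $1\le p\le2$. Apply Propositions 2.2, 3.2 and 3.5. For $p=2$, take $\tau=\beta+\alpha/2$. □

The excluded weights, $\beta=1$ and $\gamma=1$, are those for which the generator cancels.

**Remark 3.7.** For general generators, our necessary and sufficient conditions differ. For example, $h(t)=\sqrt{1+t^2}-1$ has the operator convex $f^2=r^2+2r$, but $m=1-(1+r)^{-2}$ is not operator monotone. We do not decide this case.

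The two conditions do allow the same growth rates. If $f^2$ is operator convex, put $\tilde f(r)=\int_0^rf(t)\,dt/t$. Then $(\tilde f')^{-2}=\kappa^2$ is operator monotone. Also $f\le\tilde f\le2f$, because $f(t)/t$ is nonincreasing and $f(t)/\sqrt t$ is nondecreasing.

We finish by returning to the operation $\oplus$ of [14]. For $b\in V$, put

$$\Theta_b(x,y)=x+y-(x-y)\oplus b.$$

Then $\Theta_0=2\phi_{\rm NR}$. For $h(t)=t^2$, this is the weighted Chen-Harker-Kanzow-Smale smoothing function. Here the classification is complete.

**Proposition 3.8.** *For a generator $h$, the following are equivalent.*

(i) *$f^2$ is operator convex.*

(ii) *$\|a\oplus b-a'\oplus b\|\le\|a-a'\|$ for all $a,a',b$ in every $V$.*

(iii) *$\Theta_b$ is Newton regular for every $V$ and every $b\in V$.*

*Proof.* (i) ⇒ (ii). We first show that $r\mapsto f[r,v]^{-2}$ is operator monotone for each $v>0$.

Since $\kappa^2$ is operator monotone, $\kappa$ is operator monotone and maps the upper half-plane into the closed first quadrant. Thus $f=r/\kappa$ is operator monotone. Its representation (3.1) gives

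$$f[z,v]=c_1+\int\frac{\lambda\,d\nu(\lambda)}{(z+\lambda)(v+\lambda)}.$$

Hence $\arg f[z,v]$ is a harmonic function on the upper half-plane with values in $[-\pi,0]$. Its boundary value on $(0,\infty)$ is zero.

For almost every $t>0$, the function $1/\kappa$ has a finite nontangential limit $\rho$ at $-t$, and $\operatorname{Re}\rho\ge0$. There $f[z,v]$ tends to $(t\rho+f(v))/(t+v)$, which has positive real part. Poisson's formula now gives $\arg f[z,v]\in[-\pi/2,0]$ throughout the half-plane. This proves the claim.

For positive definite matrices $U=\sum r_iP_i$ and $U'=\sum r_j'P_j'$, define

$$\mathcal N(U,U')\xi=\sum_{i,j}f[r_i,r_j']^{-2}P_i\xi P_j'.$$

By the claim, $\mathcal N$ is monotone in $U$ for fixed $U'$. By symmetry, it is also monotone in $U'$. For invertible $a$ and $w=a\oplus b$, it follows that

$$D_a^2\preceq\mathcal N(H(a),H(a))\preceq\mathcal N(h(w),h(w))=D_w^2.$$

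Cases (2) and (3) of Proposition 3.1 carry $D_a^2\preceq D_w^2$ to every $V$. Thus the derivative $D_w^{-1}D_a$ has norm at most one. Integration along segments gives (ii).

(ii) ⇒ (iii). If $\xi$ is in the kernel of the Newton matrix, then $\|\xi+M\xi\|\le\|\xi-M\xi\|$. Hence $\langle\xi,M\xi\rangle\le0$, and so $\xi=0$.

(iii) ⇒ (i). Given $0\prec A\preceq C$, take

$$d=\operatorname{diag}(f(A),\varepsilon),\qquad b=\operatorname{diag}(f(C-A),0),\qquad x=2d,\quad y=d.$$

Then $w=d\oplus b=\operatorname{diag}(f(C),\varepsilon)$, and Lemma 2.1(a) gives $D_w^2\succeq D_d^2$. Restrict this inequality to the off-diagonal column, as in Lemma 2.1(b), and let $\varepsilon\downarrow0$. We obtain $\kappa(C)^2\succeq\kappa(A)^2$. □

## 4. Conclusion

On cones with an irreducible factor of rank at least three, the sum formula of [14] gives no Newton regular function besides $\phi_{\rm FB}$. The mean formula gives one on every symmetric cone for each positive operator monotone $m$, and it has all of (P1)–(P3) when $m(0)=0$. The classification over all symmetric cones is exact for power generators and for the smoothing functions $\Theta_b$.

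Three matters remain open here. For general generators in the mean formula, the conditions of Propositions 3.2 and 3.5 do not coincide. Proposition 2.2 says nothing about second-order cones, which have rank two. Finally, the max formula of [14] and its formula with cofactors $g$ are not treated.
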